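# Dynamical Theory of Noise and Mutation in Adapted Gene Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of evolving gene-regulatory networks suggest that robustness to noise and robustness to mutation go together. We prove a gene-by-gene form of this hypothesis for large, fully connected networks out of equilibrium. Adaptation may change any $o(N^2)$ of the $N^2$ couplings of a random asymmetric ancestor, provided that no collective mode has a giant variance. Both conditions hold after $O(N)$ generations of a genetic algorithm with bounded offspring number and arbitrary fitness. We derive closed equations, exact on bounded time intervals as $N\to\infty$, for the mean, the noise variance and the mutational variance of the genes. If the mean expression settles to a non-zero pattern, the two variances lie on one increasing curve. After subtraction of the bare noise they are proportional, up to a factor that tends to one for small fluctuations. Noise then bounds the mutational variance, whatever the coupling strength and the fitness. The scale $N^2$ is sharp.

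## 1. Introduction

A phenotype varies among clones because development is noisy, and among relatives because of mutations. The corresponding variances are denoted by $V_{ip}$ and $V_g$. In simulated evolution of gene networks, Kaneko found that they are correlated under sufficient noise [1], and approximately proportional across genes [2]. Related evidence comes from other simulations [3, 4] and from yeast [5]. Existing explanations assume a joint distribution of genotype and phenotype [6], or a dominant slow mode [7]. Pham and Kaneko [8] single out the proof of this correlation as an open problem. To approach it, they propose an adaptive dynamical mean-field theory (ADMFT), obtained by a saddle-point calculation for a prescribed feedback rule.

The obstacle is that selection correlates the couplings with the dynamics. Dynamical mean-field theory [9, 10] has been proved for quenched random couplings [11, 12, 13], including disorder-dependent initial states [14], and there are rigorous limits for a bounded number of gradient steps [15]. Site-dependent equations for a typical random network were derived by physical arguments by Mézard and Sakellariou [16], and more recently, together with covariance and response matrices, by Clark [17]. Other theories prescribe a low-rank structure [18] or a plasticity rule [19]. These results do not describe a network produced by selection for an arbitrary trait.

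In this paper we show that the rule of adaptation need not be known. Changing a vanishing fraction of the couplings can change the mean input of every gene by order one. However, given these mean inputs, it cannot change the single-gene fluctuations or mutational responses, unless it creates a collective mode of diverging variance. This gives a rigorous ADMFT (Theorem 1). When the mean expression settles to a non-zero pattern, we solve its equations and obtain the relation between $V_{ip}$ and $V_g$ (Theorem 4). At weak coupling, changing a small positive fraction of the couplings can break this relation (Theorem 5).

## 2. Problem Formulation

A genotype is a matrix $J\in\mathcal G_N=\{\pm g/\sqrt N\}^{N\times N}$. The uniform law on $\mathcal G_N$, which describes an unselected ancestor, is denoted by $\mathsf U$. The expression levels obey

$$
dx_i=[-x_i+F(h_i)]\,dt+\sigma\,dW_i,\qquad h=Jx+\theta,\qquad F=\tanh, \tag{1}
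$$

where the $W_i$ are independent Brownian motions and $g,\sigma>0$ are fixed. The initial state $x(0)=x^0\in[-1,1]^N$ and the external inputs $|\theta_i|\le\sqrt N$ are deterministic, but may depend on $J$ in any way. For $\theta=0$ this is the expression dynamics of [8], except that we retain self-couplings.

We write $\mathbb E$ for the average over noise at fixed $J$, and $\langle\cdot\rangle$ for the average over genes. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|X\|_N=(\mathbb E|X|^2/N)^{1/2}$. The mean expression, mean input and overlap are

$$
m(t)=\mathbb Ex(t),\qquad b(t)=Jm(t)+\theta,\qquad q(t,s)=\langle m_i(t)m_i(s)\rangle .
$$

A mutation reverses the sign of one coupling $J_{kl}$. Let $m^{kl}(t)$ be the mean expression of that mutant, with the same $x^0$ and $\theta$. Define

$$
\Delta_i(t,s)=\operatorname{Cov}\big(x_i(t),x_i(s)\big),\qquad
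M_i(t,s)=\sum_{k,l}\big[m_i^{kl}(t)-m_i(t)\big]\big[m_i^{kl}(s)-m_i(s)\big],
$$

and put $\Delta=\langle\Delta_i\rangle$ and $M=\langle M_i\rangle$. The two variances of gene $i$ are

$$
V_{ip}(i,t)=\Delta_i(t,t),\qquad V_g(i,t)=M_i(t,t).
$$

Thus $V_g$ is a variance per unit mutation rate. If each coupling mutates with probability $p$, the variance of $m_i(t)$ among mutants is $pV_g(i,t)+O(p^2)$ at fixed $N$.

Finally, the largest variance of a collective mode up to time $T$ is

$$
\Lambda_T=\sup_{t\le T}\|\operatorname{Cov}x(t)\| .
$$

## 3. The adapted genotype-phenotype map

### 3.1. Adaptive dynamical mean-field theory

Let $\eta$ be a centred Gaussian process with covariance $g^2\Delta(t,s)$, and set

$$
f_i(t)=\mathbb EF\big(b_i(t)+\eta(t)\big),\qquad a_i(t)=\mathbb EF'\big(b_i(t)+\eta(t)\big),
$$

$$
\Gamma_i(t,s)=\operatorname{Cov}\big(F(b_i(t)+\eta(t)),\,F(b_i(s)+\eta(s))\big).
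$$

We use the notation $(\mathcal IX)(t,s)=\int_0^t\!\int_0^s e^{-(t-t')-(s-s')}X(t',s')\,ds'dt'$. The effective equations are

$$
m_i(t)=e^{-t}x_i^0+\int_0^te^{-(t-u)}f_i(u)\,du, \tag{2a}
$$

$$
\Delta_i(t,s)=\tfrac{\sigma^2}{2}\big(e^{-|t-s|}-e^{-t-s}\big)+(\mathcal I\Gamma_i)(t,s), \tag{2b}
$$

$$
M_i(t,s)=g^2\,\mathcal I\big[(a_i\otimes a_i)(4q+M)\big](t,s). \tag{2c}
$$

They are closed, and the genotype enters only through $b=Jm+\theta$.

**Theorem 1.** *Fix $g,\sigma>0$. There are sets $\mathcal A_N\subset\mathcal G_N$ with $\mathsf U(\mathcal A_N)\to1$, and constants $C=C(g,\sigma,T)$, with the following property. Let $\delta(J)$ be the smallest fraction of entries in which $J$ differs from a member of $\mathcal A_N$. For every $J\in\mathcal G_N$, all $\theta,x^0$ as above and all $t,s\le T$, each of Eqs. (2a)–(2c) holds up to an error whose absolute value, averaged over the genes, is at most $C\varepsilon_T$, where*

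$$
\varepsilon_T=N^{-1/11}+\sqrt{\Lambda_T\,\big(\delta(J)+1/N\big)} .
$$

*If $\|J\|\le K$, then $\Lambda_T\le\sigma^2Te^{2KT}$.*

The proof is given in Appendices A–C. Its main point is that, at prescribed mean inputs, the fluctuations depend continuously on the fraction of altered couplings. Their statistics therefore concentrate at speed $N^2$. This is fast enough to cover all mean inputs at once, including those that evolution will choose. Concentration at this speed is used in a related way in the random-matrix approach to free products [20].

### 3.2. Specification of the evolutionary rule

Any history of $o(N^2)$ substitutions from a uniform ancestor gives $\delta(J)\to0$ in probability. Longer histories can be controlled by the information that selection accumulates, in the spirit of [21]. For a random genotype with density $\pi$ relative to $\mathsf U$, put $H=\ln\int\pi^2\,d\mathsf U$.

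By a *genetic algorithm* we mean a population of constant size in which each founder has law $\mathsf U$. Parents are chosen by any rule under which the conditional expected number of offspring of every individual is at most $\lambda$. Each offspring copies one parent, and each of its couplings is reversed independently with probability $p\in(0,1/2]$. The rule may depend on steady states, on past generations and on a changing environment.

**Proposition 2.**

*(i) If $H=o(N^2)$, then $\delta(J)\to0$ in probability.*

*(ii) If $H=O(N)$, then for some $K$ we also have $\|J\|\le K$ with probability tending to one. Hence $\varepsilon_T\to0$ in probability for every $T$.*

*(iii) A random member of generation $\tau$ of a genetic algorithm has $H\le\min(2\tau,1/p)\ln\lambda$.*

*(iv) Suppose that, as in the feedback rule of [8], the signs of the couplings are redrawn independently with means $\tanh(\beta h_{kl})$. If the feedback fields are arbitrary functions of the past with $|h_{kl}|\le h_{\max}$, then $H\le(\beta h_{\max}N)^2$ at every generation.*

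For fixed $\lambda$, case (ii) covers $O(N)$ generations, and all generations if $1/p=O(N)$. It also covers the feedback rule when $\beta h_{\max}=O(N^{-1/2})$. This is the scaling in which mean couplings are of order $1/N$ and can shift every input by order one.

### 3.3. Steady-state solutions

As usual in mean-field theory, we let $N\to\infty$ before taking long times. For a sequence of networks and a quantity $X_N$ depending on one or two times, put

$$
[\![X]\!]=\lim_{L\to\infty}\ \sup_{T>L}\ \limsup_{N\to\infty}\ \sup_{t,s\in[L,T]}|X_N(t,s)| .
$$

We say that development *settles* if there are vectors $m^*\in[-1,1]^N$ and $b^*\in\mathbb R^N$ such that

$$
[\![\,\|m(t)-m^*\|_N\,]\!]=[\![\,\|b(t)-b^*\|_N\,]\!]=0 .
$$

For bounded $\|J\|$ the second condition follows from the first. The assumption concerns only the means. Stationarity of the correlations, their decay and finiteness of the response will all be deduced.

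**Proposition 3.** *Let $\|J\|\le K$. Development settles if $K<1$. For arbitrary $g$ and $K$, it settles if $\delta(J)\to0$ and $\sigma$ exceeds a finite threshold $\sigma_0(g,K)$.*

Both propositions are proved in Appendix E.

To describe the steady state, let $\mu$ be the limiting distribution of the $b_i^*$, and let $D>0$ be a parameter. Take centred jointly Gaussian variables $\eta,\eta'$ with variance $v=g^2D$ and covariance $g^2u$, where $|u|\le D$. Define

$$
a(b)=\mathbb EF'(b+\eta),\qquad \Gamma_b(u)=\operatorname{Cov}\big(F(b+\eta),F(b+\eta')\big),
$$

$$
\gamma=g^2\!\int a(b)^2\,\mu(db),\qquad \Gamma(u)=\int\Gamma_b(u)\,\mu(db).
$$

The stationary autocovariance will solve a Newton equation of the kind familiar from random networks [9, 10]:

$$
\Delta_*''=\Delta_*-\Gamma(\Delta_*)\quad(t>0),\qquad \Delta_*(0)=D,\qquad \Delta_*'(0+)=-\sigma^2/2 . \tag{3}
$$

## 4. Results

**Theorem 4 (noise–mutation law).** *Consider a sequence of networks for which $\varepsilon_T\to0$ for every $T$ and development settles. Suppose that the empirical law of $(m_i^*,b_i^*)$ converges weakly to a probability law, and that $q=\lim\langle m_i^{*2}\rangle>0$.*

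*Then there is $D\in[\sigma^2/2,\sigma^2/2+1]$ for which $\gamma<1$ and Eq. (3) has a positive solution tending to zero. With*

$$
\mathcal V_{ip}(b)=\frac{\sigma^2}2+\int_0^\infty e^{-t}\,\Gamma_b(\Delta_*(t))\,dt,\qquad
\mathcal V_g(b)=\frac{4g^2q\,a(b)^2}{1-\gamma}, \tag{4}
$$

*we have*

$$
[\![\,\langle|V_{ip}(i,t)-\mathcal V_{ip}(b_i^*)|\rangle\,]\!]=[\![\,\langle|V_g(i,t)-\mathcal V_g(b_i^*)|\rangle\,]\!]=0 .
$$

*Moreover:*

*(a) Both functions are even in $b$ and strictly decreasing in $|b|$. Hence $\mathcal V_{ip}$ is a strictly increasing function of $\mathcal V_g$.*

*(b) Put $\kappa=\frac{1-\gamma}{4q}\int_0^\infty e^{-t}\Delta_*(t)\,dt$ and $\rho=\frac{e^{4v}-1}{4v}$. For every $b$,*

$$
\kappa\,\mathcal V_g(b)\ \le\ \mathcal V_{ip}(b)-\frac{\sigma^2}2\ \le\ \rho\,\kappa\,\mathcal V_g(b). \tag{5}
$$

*(c) The mean noise variance is $\int\mathcal V_{ip}\,d\mu=D$, and $\gamma\le1-(\sigma^2/2D)^2\le\rho\gamma$. Furthermore,*

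$$
\int\mathcal V_g\,d\mu=\frac{4q\gamma}{1-\gamma}\le4q\Big[\Big(\frac{2D}{\sigma^2}\Big)^2-1\Big],
\qquad \kappa\ge\frac{\sigma^4}{16(\sigma^2+2)} . \tag{6}
$$

The proof is in Appendix D. If $\|b^*\|_N$ is bounded, convergence of the empirical law only requires passing to a subsequence.

Part (a) says that noise and mutation rank the genes in the same order. Part (b) is the proportionality observed in [2], once the variance $\sigma^2/2$ of an isolated gene is removed. Since $\rho=1+2v+O(v^2)$, it becomes exact for small input fluctuations, uniformly over the genes.

Part (c) gives a meaning to "sufficient noise". Together with Eq. (5) it yields Kaneko's inequality in the form

$$
p\,\mathcal V_g(b)\le\mathcal V_{ip}(b)\quad\text{for all }b,\qquad\text{whenever}\quad \frac{\sigma^4}{\sigma^2+2}\ge16\,p .
$$

This condition involves neither the coupling strength nor the fitness. Eq. (6) also shows that selection which lowers the mean noise variance towards $\sigma^2/2$ forces the mean mutational variance towards zero.

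The restriction to $o(N^2)$ changes cannot be relaxed in general.

**Theorem 5.** *Fix $\sigma>0$ and $\delta_0\in(0,1/4]$, and let $g$ be sufficiently small. With probability tending to one, a uniform ancestor can be changed in at most $\delta_0N^2$ entries, and $\theta\in[0,1]^N$ can be chosen, so that $\|J\|\le1/2$ and the following holds. There is $c>0$ such that, for each large $t$ and then all large $N$, there are two sets $S_1,S_2$ of at least $\delta_0N/2$ genes each, with*

$$
V_g(i,t)\le V_g(j,t)-c,\qquad V_{ip}(i,t)\ge V_{ip}(j,t)+c\qquad(i\in S_1,\ j\in S_2).
$$

In this example, constructed in Appendix F, development settles and $\Lambda_T$ is bounded, yet the two rankings disagree.

## 5. Discussion

In the regime of Theorem 4, the correlation between the two kinds of robustness needs no special fitness and no dominant soft mode. Noise and mutation both reach a gene through its input, with strengths that are common to almost all genes. Selection sets the operating point $b_i^*$ at which the gene receives them, and so moves both variances together.

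The results have definite limits. They concern dense networks with an asymmetric random ancestor, single mutations, and all but a vanishing fraction of the genes. Symmetric ancestors and the feedback rule of [8] with $\beta h_{\max}$ of order one are not covered. Outside the regimes of Proposition 3, settling is a hypothesis, since a fitness may favour oscillations. Finally, the limit $N\to\infty$ is taken at fixed noise and before long times. We therefore do not derive the low-noise loss of robustness seen in small networks [1, 4], although our bound on $1/\kappa$ diverges as $\sigma\to0$.

## Appendices

In Appendices A–C, all times lie in $[0,T]$ and $C$ depends only on $g,\sigma,T$. We repeatedly use $|F''|\le2F'\le2$. We also use Gaussian interpolation: if $\phi$ has bounded second derivatives, its Gaussian average is Lipschitz in the covariance matrix.

### A. Stability of the fluctuations at prescribed mean inputs

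Let $\Pi X=X-\mathbb EX$ and $\xi(t)=\int_0^te^{-(t-u)}dW(u)$. For a genotype $J$ and any continuous path $b$, define the *centred process* of $(J,b)$ by

$$
y(t)=\int_0^te^{-(t-u)}\,\Pi F(h(u))\,du+\sigma\xi(t),\qquad h=b+Jy . \tag{A1}
$$

Picard iteration gives a unique solution. It satisfies $\mathbb Ey=0$ and $|y_i|\le2+\sigma|\xi_i|$, and it is $\frac12$-Hölder in time for $\|\cdot\|_N$, uniformly in $J$ and $b$. When $b=Jm+\theta$, it equals $x-m$.

Put $A(t)=\operatorname{diag}F'(h(t))$. Let $U(t,u)$ solve $\partial_tU=(-1+A(t)J)U$ with $U(u,u)=1$, and define the response

$$
R(t,u)=U(t,u)A(u),\qquad \bar R=\mathbb ER .
$$

The subtracted mean in Eq. (A1) is deterministic, so the Malliavin derivative of $y(t)$ at time $u\le t$ is $\sigma U(t,u)$. If $\|J\|\le K$, then $\|U\|\le e^{KT}$. The Gaussian Poincaré inequality [22] then gives $\|\operatorname{Cov}y(t)\|\le\sigma^2Te^{2KT}$, which is the last assertion of Theorem 1.

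Let $\operatorname{dist}(J,J')$ be the fraction of differing entries, and let $\mathcal O=\{J:\|J\|\le7g\}$. Two $\frac14$-nets of the sphere and Hoeffding's inequality give

$$
\mathsf U(\|J\|>kg)\le81^Ne^{-k^2N/8},\qquad\text{so that}\quad \mathsf U(\mathcal O)\ge1-e^{-N}. \tag{A2}
$$

**Lemma A.** *Let $J\in\mathcal O$ and $J'\in\mathcal G_N$. Let $y,y'$ be the centred processes of $(J,b)$ and $(J',b')$, and put $\Lambda'=\sup_t\|\operatorname{Cov}y'(t)\|$. Then*

$$
\sup_t\big(\|y-y'\|_N+\|h-h'\|_N\big)\le C\Big(\sup_t\|b-b'\|_N+\sqrt{\Lambda'\operatorname{dist}(J,J')}\Big).
$$

*Proof.* Write $h-h'=b-b'+J(y-y')+(J-J')y'$. Because $y'$ is centred,

$$
\|(J-J')y'\|_N^2\le\Lambda'\,|J-J'|^2/N=4g^2\Lambda'\operatorname{dist}(J,J').
$$

The map $\Pi$ is a contraction in $L^2$ and $F$ is 1-Lipschitz. Gronwall's inequality completes the proof. ∎

### B. Derivation of the effective equations for a random network

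For the centred process of $(J,b)$, define $\Delta$, $\eta$ and $a_i$ as in the main text. For $u\le t$ and $u'\le s$, put

$$
P_i(t,u;s,u')=\big(\bar R(t,u)\bar R(s,u')^{\mathsf T}\big)_{ii},\qquad P=\langle P_i\rangle .
$$

Consider the following relations, with $\phi\in\{F\otimes1,\ F'\otimes1,\ F\otimes F\}$:

$$
\mathbb E\phi\big(h_i(t),h_i(s)\big)=\mathbb E\phi\big(b_i(t)+\eta(t),\,b_i(s)+\eta(s)\big),\qquad \mathbb E\big[F(h_i(t))\,\xi_i(s)\big]=0, \tag{B1}
$$

$$
\begin{aligned}
P_i(t,u;s,u')={}&e^{-(t-u)-(s-u')}a_i(u)a_i(u')\\
&+g^2\int_u^t\!\!\int_{u'}^se^{-(t-t')-(s-s')}a_i(t')a_i(s')P(t',u;s',u')\,ds'dt' .
\end{aligned} \tag{B2}
$$

Let $\Phi(J,b,\mathbf t)$, with $\mathbf t=(t,u,s,u')$, be the sum of their absolute errors, averaged over $i$.

**Lemma B.** *For every fixed $b$ and $\mathbf t$, $\int_{\mathcal O}\Phi\,d\mathsf U\le CN^{-1/4}$.*

*Proof.* We use the cavity method. Fix $i$. Let $J^\circ$ be $J$ without row and column $i$, and let $r$ and $c$ be that row and column without $J_{ii}$. On $\mathcal O$ we have $\|J^\circ\|\le7g$. Condition on such a $J^\circ$ and on $J_{ii}$. Then $r$ and $c$ have independent signs, and $\|J\|\le10g$ for all their values.

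A superscript $\circ$ marks the centred process of the other $N-1$ genes, with matrix $J^\circ$ and the same mean inputs and noises. It is independent of $r,c,W_i$. In this proof, $O(\cdot)$ is a bound on the Euclidean norm in $L^2$ of the noise, $r$ and $c$.

*Step 1: removal of one gene.* On the coordinates $j\ne i$, put $z=y-y^\circ$ and $\zeta=h-h^\circ=J^\circ z+cy_i$. Define their linear approximations by

$$
(\mathcal Kw)(t)=\int_0^te^{-(t-u)}\Pi[A^\circ(u)w(u)]\,du,\qquad
\zeta^1=\sum_{n\ge0}(J^\circ\mathcal K)^n(cy_i),\qquad z^1=\mathcal K\zeta^1 .
$$

Expand each $\Pi=1-\mathbb E$, and represent each expectation by an independent copy of the noise. The $n$th term becomes a signed sum of $2^n$ averages of vectors $Bc\,y_i$, integrated over a time simplex of volume at most $T^n/n!$. Each $B$ is a product of $n$ factors $J^\circ A^\circ$. It is independent of $(r,c)$ and has norm at most $(7g)^n$.

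By Khintchine's inequality, $w^{\mathsf T}Bc$ has $L^8$ norm at most $C(7g)^n|w|/\sqrt N$ for fixed $w$. Also $y_i$ is bounded in $L^8$. Apply Hölder's inequality and sum over $n$. Taking for $w$ a coordinate vector, and then treating $z^1$ in the same way with $w=r$, we obtain

$$
\|\zeta^1_j\|_{L^4}\le CN^{-1/2},\qquad r\cdot z^1=O(N^{-1/2}).
$$

Next, $\zeta-\zeta^1=J^\circ(z-z^1)$, and

$$
|F(h^\circ+\zeta)-F(h^\circ)-A^\circ\zeta^1|\le|\zeta-\zeta^1|+\Big(\sum_j|\zeta^1_j|^4\Big)^{1/2}.
$$

The last term is $O(N^{-1/2})$, so Gronwall's inequality gives $z-z^1=O(N^{-1/2})$. Therefore

$$
z=O(1),\qquad \max_j|\zeta_j|=O(N^{-1/4}),\qquad h_i=b_i+r\cdot y^\circ+O(N^{-1/2}). \tag{B3}
$$

Since $y^\circ$ is independent of $W_i$, the second relation in Eq. (B1) follows. Also, $\Delta^\circ(t,s)=\mathbb E\,y^\circ(t)\cdot y^\circ(s)/N$ differs from $\Delta(t,s)$ by $O(N^{-1/2})$.

*Step 2: Gaussian inputs.* Put

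$$
X=\phi\big(b_i(t)+r\cdot y^\circ(t),\,b_i(s)+r\cdot y^\circ(s)\big)-\phi^\circ,
$$

where $\phi^\circ$ is the Gaussian average in Eq. (B1) with $\Delta^\circ$ in place of $\Delta$. A hat denotes an independent copy of the noise, with the same $r$.

Let $\mathsf Q$ be $1/N$ times the Gram matrix of the four vectors $y^\circ(t),y^\circ(s),\hat y^\circ(t),\hat y^\circ(s)$. Its mean is block diagonal. By the Poincaré inequality, its entries have variance at most $C/N$.

Condition on both noises. Lindeberg's replacement of the entries of $r$ by Gaussians changes $\mathbb E_r[X\hat X]$ by at most $CN^{-3/2}$ times the sum of the absolute cubes of the coordinates of the four vectors. Replacing $\mathsf Q$ by its mean then costs at most $C|\mathsf Q-\mathbb E\mathsf Q|$. After both replacements, the two factors are independent and centred. Hence

$$
\mathbb E\,\big|\mathbb E_r[X\hat X]\big|\le CN^{-1/2}. \tag{B4}
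$$

Since $(\mathbb EX)^2=\mathbb E[X\hat X]$, we obtain $\mathbb EX=O(N^{-1/4})$. With Eq. (B3), this proves the first relation in Eq. (B1).

*Step 3: the response.* Let $R_i$ be row $i$ of $R$, and let $R_-$ consist of the other rows. Add a zero $i$th column to $R^\circ$. Duhamel's formula gives

$$
R_-(t,u)-R^\circ(t,u)=\int_u^tU^\circ(t,t')A^\circ(t')\,c\,R_i(t',u)\,dt'+Y,
$$

where

$$
\|Y\|\le C\Big(\max_j|\zeta_j(u)|+\int_0^T\max_j|\zeta_j(t')|\,dt'\Big)=O(N^{-1/4}).
$$

Independence gives $r^{\mathsf T}U^\circ A^\circ c=O(N^{-1/2})$. Thus

$$
(JR)_i=r^{\mathsf T}R^\circ+O(N^{-1/4}),\qquad
P=N^{-1}\operatorname{tr}\big(\bar R^\circ\bar R^{\circ\mathsf T}\big)+O(N^{-1/4}), \tag{B5}
$$

with matching time arguments. For any matrix $B$ independent of $r$ with $\|B\|\le C$, a variance computation gives

$$
r^{\mathsf T}Br=g^2N^{-1}\operatorname{tr}B+O(N^{-1/2}). \tag{B6}
$$

Take $\phi=F'\otimes1$. Since $X$ is bounded, Eqs. (B4) and (B6) imply

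$$
\mathbb E_r\big|\mathbb E[X\,r^{\mathsf T}R^\circ]\big|^2
=\mathbb E\,\mathbb E_r\big[X\hat X\;r^{\mathsf T}R^\circ\hat R^{\circ\mathsf T}r\big]\le CN^{-1/2}.
$$

The gain of gene $i$ therefore decouples from the response of its input. Now average row $i$ of

$$
R(t,u)=e^{-(t-u)}A(u)+\int_u^te^{-(t-t')}A(t')JR(t',u)\,dt' .
$$

With $\mathbf e_i$ the $i$th coordinate vector, this gives

$$
\bar R_i(t,u)=e^{-(t-u)}a_i(u)\,\mathbf e_i^{\mathsf T}+\int_u^te^{-(t-t')}a_i(t')\,r^{\mathsf T}\bar R^\circ(t',u)\,dt'+O(N^{-1/4}).
$$

The first two terms are orthogonal, because column $i$ of $R^\circ$ vanishes. Take the scalar product of two such rows and apply Eqs. (B5) and (B6). The result is Eq. (B2) with error $O(N^{-1/4})$. ∎

### C. Derivation of Theorem 1

*Step 1: all mean inputs at once.* Let $\mathcal B$ be the set of paths whose coordinates are bounded by $(g+1)\sqrt N$ and are $2g\sqrt N$-Lipschitz. Since $|m_j|\le1$ and $|\dot m_j|\le2$, it contains the mean input of every network (1).

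For $J,J'\in\mathcal O$, Duhamel's formula gives

$$
\|R-R'\|_N\le C\sup_t\|h-h'\|_N+C\|J-J'\|_N .
$$

For deterministic matrices, $\langle|(XY^{\mathsf T})_{ii}|\rangle\le\|X\|_N\|Y\|_N$. Combining these facts with Lemma A and the time regularity of $y$ and $b$, we get, for $b,b'\in\mathcal B$,

$$
|\Phi(J,b,\mathbf t)-\Phi(J',b',\mathbf t')|\le C\Big(\sqrt{\operatorname{dist}(J,J')}+\sup_t\|b-b'\|_N+\sqrt{N|\mathbf t-\mathbf t'|}\Big). \tag{C1}
$$

Put $\epsilon=N^{-1/11}$ and fix $b,\mathbf t$. By Lemma B, there is a set $\mathcal S\subset\mathcal O$ of measure at least $1/2$ on which $\Phi\le CN^{-1/4}$. The bounded-differences inequality [23] implies

$$
\mathsf U(\mathcal S)\;\mathsf U\big(\operatorname{dist}(\cdot,\mathcal S)\ge\epsilon^2\big)\le e^{-\epsilon^4N^2}.
$$

With Eq. (C1), this gives

$$
\mathsf U\big(J\in\mathcal O,\ \Phi>C\epsilon\big)\le2\exp(-N^{18/11}).
$$

Discretising each coordinate with value step $\epsilon$ and time step of order $\epsilon/\sqrt N$ gives a $C\epsilon$-net of $\mathcal B$ with at most $\exp(CN^{3/2}/\epsilon)=\exp(CN^{35/22})$ elements. For $\mathbf t$, use a grid of mesh $N^{-2}$. Since $35/22<18/11$, a union bound and Eq. (C1) show that

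$$
\sup_{b\in\mathcal B,\ \mathbf t}\Phi(J,b,\mathbf t)\le CN^{-1/11} \tag{C2}
$$

on a subset of $\mathcal O$ of measure at least $1-2e^{-N}$, for large $N$.

Define $\mathcal A_N$ as the intersection of these subsets over the integers $T\le T_N$, where $T_N\to\infty$ sufficiently slowly. For each $T$, the finitely many remaining values of $N$ are absorbed into $C$.

*Step 2: means and covariances.* Let $J$ be arbitrary, and let $J_0\in\mathcal A_N$ be nearest to it. Let $\tilde y,\tilde h$ belong to the centred process of $(J_0,b)$, where $b=Jm+\theta$ is the mean input of the adapted network. Lemma A gives

$$
\sup_t\big(\|y-\tilde y\|_N+\|h-\tilde h\|_N\big)\le C\sqrt{\Lambda_T\,\delta(J)} . \tag{C3}
$$

By Eq. (C2), the relations (B1) and (B2) hold for $\tilde y$. By Eq. (C3), the relations (B1) transfer to $y$ with mean error $C\varepsilon_T$, and the $a_i$ of the two processes differ by at most $C\varepsilon_T$. Substitution into the integral form of Eq. (1) proves Eqs. (2a) and (2b).

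*Step 3: mutations.* We express the effect of a mutation as a covariance, as in fluctuation–response inequalities [24]. This avoids any bound on $\|J\|$. Put

$$
\psi_{kl}=\sigma^{-1}\big[F(h_k-2J_{kl}x_l)-F(h_k)\big],\qquad L_{kl}(t)=1+\int_0^tL_{kl}\,\psi_{kl}\,dW_k .
$$

Since $|\psi_{kl}|\le2/\sigma$, Girsanov's theorem gives

$$
d_i^{kl}(t):=m_i^{kl}(t)-m_i(t)=\mathbb E\big[y_i(t)(L_{kl}(t)-1)\big].
$$

We have $\|L_{kl}\|_{L^8}\le C$ and $\|\psi_{kl}\|_{L^8}\le C/\sqrt N$. The Burkholder–Davis–Gundy inequality then gives $\|L_{kl}-1\|_{L^4}\le C/\sqrt N$. By Taylor expansion,

$$
L_{kl}\psi_{kl}=-\frac{2J_{kl}}\sigma F'(h_k)\,m_l-\frac{2J_{kl}}\sigma F'(h_k)\,y_l+r_{kl},\qquad \mathbb Er_{kl}^2\le C/N^2 . \tag{C4}
$$

For a finite family $Z$ of random variables, put $\nu(Z)=\sup_{|w|=1}\mathbb E(w\cdot Z)^2$. The Cauchy–Schwarz inequality gives

$$
\sum_\alpha\big(\mathbb E[XZ_\alpha]\big)^2\le\nu(Z)\,\mathbb EX^2 . \tag{C5}
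$$

Integrate the three terms of Eq. (C4) against $dW_k$. Integrals with different $k$ are orthogonal. By Itô's isometry, the three resulting families have $\nu$ at most $C$, $C\Lambda_T/N$ and $C/N$, respectively.

Since $\Lambda_T\le CN$, Eq. (C5) shows that $M_i(t,t)\le C$ for every genotype. It also shows that the vector $d_i(t)\in\mathbb R^{N^2}$ lies within $C\sqrt{(1+\Lambda_T)/N}$ of $\mathbb E[y_i(t)Z]$, where

$$
Z_{kl}=-\frac{2J_{kl}}{\sigma}\int_0^tm_l\,F'(h_k)\,dW_k .
$$

Let $\tilde Z$ be the same family with $\tilde h$ in place of $h$. Apply Eq. (C5) once to the family $Z$ and once to the family $\tilde y(t)$, which has $\nu(\tilde y)\le C$. Together with Eq. (C3), this gives

$$
\big\langle|\mathbb E[y_iZ]-\mathbb E[\tilde y_i\tilde Z]|^2\big\rangle
\le2\nu(Z)\|y-\tilde y\|_N^2+\frac{2\nu(\tilde y)}N\,\mathbb E|Z-\tilde Z|^2\le C\varepsilon_T^2 .
$$

Gaussian integration by parts [22] gives

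$$
\mathbb E[\tilde y_i(t)\tilde Z_{kl}]=-2J_{kl}\int_0^t\bar R_{ik}(t,u)\,m_l(u)\,du,
$$

where $\bar R$ belongs to $(J_0,b)$. Since $J_{kl}^2=g^2/N$, we obtain, with mean error $C\varepsilon_T$,

$$
M_i(t,s)=4g^2\int_0^t\!\!\int_0^sq(u,u')\,P_i(t,u;s,u')\,du'du . \tag{C6}
$$

Multiply Eq. (B2) by $4g^2q(u,u')$ and integrate over $u,u'$. By Fubini's theorem and Eq. (C6), the result is Eq. (2c). ∎

### D. Derivation of Theorem 4

*Step 1: stationarity.* Take $L_n\to\infty$ and $T_n>L_n$. Choose $N_n$ so large that the errors in Theorem 1 on $[0,2T_n]$, and the settling errors on $[L_n/2,2T_n]$, tend to zero. Let $t_n\in[L_n,T_n]$. To prove $[\![X]\!]=0$ for a one-time quantity, it suffices to show that $X_{N_n}(t_n)\to0$ along a subsequence of every such sequence.

The kernels $\Delta(t_n+t,t_n+s)$ are uniformly bounded and equicontinuous. A subsequence therefore converges, locally uniformly on $\mathbb R^2$, to a positive semidefinite kernel $\Delta_\infty$.

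Write $f(b,v)=\mathbb EF(b+\sqrt v\,Z)$ with $Z$ standard normal. Fix $(m,b)$ in the support of the limiting empirical law with $m\neq0$; such a point exists because $q>0$. Eq. (2a) gives

$$
m=\int_{-\infty}^te^{-(t-u)}f\big(b,g^2\Delta_\infty(u,u)\big)\,du\qquad\text{for all }t .
$$

Hence $m=f(b,g^2\Delta_\infty(t,t))$ for all $t$, and $b\ne0$.

For any centred jointly Gaussian $\eta,\eta'$, consider the functions

$$
b\mapsto\mathbb EF'(b+\eta),\qquad b\mapsto\mathbb E\big[F'(b+\eta)F'(b+\eta')\big]. \tag{D1}
$$

They are positive, even and real analytic, and they vanish at infinity. Since $F'=\operatorname{sech}^2$ is log-concave, they are log-concave by Prékopa's theorem that marginals preserve log-concavity. Their derivatives are therefore strictly negative for $b>0$.

Now $\partial_vf=\frac12\partial_b^2f$, so $f(b,\cdot)$ is strictly monotone for $b\ne0$. Thus $\Delta_\infty(t,t)$ equals a constant $D$, which is determined by the limiting law. Eq. (2b) becomes

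$$
\Delta_\infty(t,s)=\tfrac{\sigma^2}2e^{-|t-s|}+e^{-t-s}G(t,s),\qquad
G(t,s)=\int_{-\infty}^t\!\int_{-\infty}^se^{t'+s'}\Gamma(\Delta_\infty(t',s'))\,ds'dt' . \tag{D2}
$$

The kernel $\Gamma(\Delta_\infty)$ is a covariance bounded by one, so $\sigma^2/2\le D\le\sigma^2/2+1$.

For $t\ge s$, the combination $G(t,t)+G(s,s)-2G(t,s)$ is the integral over $[s,t]^2$. Therefore

$$
\Delta_\infty(t,s)=\tfrac{\sigma^2}2e^{-(t-s)}+\big(D-\tfrac{\sigma^2}2\big)\cosh(t-s)-\tfrac12\iint_{[s,t]^2}e^{t'+s'-t-s}\,\Gamma(\Delta_\infty(t',s'))\,ds'dt' .
$$

Let $\chi(\ell)$ be the supremum, over $|t-s|\le\ell$, of the absolute difference of two symmetric solutions of this equation. Since $\Gamma$ is $g^2$-Lipschitz, $\chi(\ell)\le g^2\ell e^\ell\int_0^\ell\chi$. Hence $\chi=0$.

The equation is invariant under time shifts. So $\Delta_\infty(t,s)=\Delta_*(t-s)$, where $\Delta_*$ does not depend on the subsequence. Eq. (D2) now reads, in the sense of distributions,

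$$
(1-\partial_t^2)\Delta_*=\sigma^2\delta_{\rm Dirac}+\Gamma(\Delta_*). \tag{D3}
$$

This gives Eq. (3). Passing to the limit in Eq. (2b) gene by gene proves the assertion about $V_{ip}$, and also $\int\mathcal V_{ip}\,d\mu=D$.

*Step 2: noise enforces stability.* The Hermite expansion

$$
\Gamma_b(u)=\sum_{k\ge1}\frac{(g^2u)^k}{k!}\big(\mathbb EF^{(k)}(b+\eta)\big)^2 \tag{D4}
$$

has nonnegative coefficients, and $\Gamma'(0)=\gamma$. Products of positive definite functions are positive definite. By Eq. (D3), the spectral measure $S$ of $\Delta_*$ therefore satisfies $(1+\omega^2)S\ge\sigma^2d\omega/2\pi$. In particular, $\Delta_*(t)<D$ for $t>0$.

If $\Delta_*'$ had two zeros in $(0,\infty)$, the solution of the Newton equation would be symmetric about both, and hence periodic. It would then return to $D$, which is impossible. So $\Delta_*$ is eventually monotone. Its limit is $u_0=S(\{0\})\ge0$, and $u_0=\Gamma(u_0)$.

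Put $S_0=S|_{\mathbb R\setminus\{0\}}$, the spectral measure of $\Delta_*-u_0$. The expansion of $\Gamma$ about $u_0$ also has nonnegative coefficients, and it converges because $|\Delta_*-u_0|\le D-u_0$. Thus Eq. (D3) gives

$$
\big(1+\omega^2-\Gamma'(u_0)\big)\,S_0\ge\sigma^2d\omega/2\pi .
$$

Since $S_0$ is finite and nonnegative, this forces $\Gamma'(u_0)<1$. Convexity gives $u_0=\Gamma(u_0)\le u_0\Gamma'(u_0)$. Hence $u_0=0$ and $\gamma<1$.

As $t\to\infty$, both $\Delta_*$ and $\Delta_*''$ tend to zero, and so does $\Delta_*'$. Conservation of energy gives

$$
(\Delta_*')^2=\Delta_*^2-2\int_0^{\Delta_*}\Gamma(u)\,du . \tag{D5}
$$

At a zero of $\Delta_*$ the derivative would also vanish, which would force $\Delta_*\equiv0$. Hence $\Delta_*>0$. Eq. (D5) then gives $\Delta_*(t)\ge De^{-t}$.

*Step 3: the mutational variance.* Put $\gamma_N(t,s)=g^2\langle a_i(t)a_i(s)\rangle$. Step 1 and settling give

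$$
[\![\,\langle|a_i(t)-a(b_i^*)|\rangle\,]\!]=[\![\,\gamma_N-\gamma\,]\!]=[\![\,q(t,s)-q\,]\!]=0 .
$$

The kernels $\gamma_N$, $q(t,s)$ and $M$ are positive semidefinite. Averaging Eq. (2c) over the genes therefore gives

$$
\sqrt{M(t,t)}\le\int_0^te^{-(t-u)}\sqrt{\gamma_N(u,u)}\,\big(2+\sqrt{M(u,u)}\big)\,du+o(1).
$$

Choose $L$ such that, for every $T$ and all large $N$, $\gamma_N(u,u)\le(1+\gamma)/2$ on $[L,T]$. On $[0,L]$, $M$ is bounded by Appendix C. The displayed inequality then bounds $\limsup_N\sup_{t\le T}M(t,t)$ independently of $T$.

Put $M_*=4q\gamma/(1-\gamma)$. The averaged Eq. (2c) now gives

$$
[\![M-M_*]\!]\le\gamma\,[\![M-M_*]\!]<\infty,
$$

so $[\![M-M_*]\!]=0$. Inserting this into Eq. (2c) yields $\mathcal V_g(b)=g^2a(b)^2(4q+M_*)$, which is Eq. (4).

*Step 4: comparison of the variances.* Gaussian interpolation gives

$$
\Gamma_b'(u)=g^2\,\mathbb E\big[F'(b+\eta)F'(b+\eta')\big].
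$$

Since $\Gamma_b(0)=0$ and $\Delta_*>0$, part (a) follows from the properties of the functions (D1).

Differentiating once more and using $|F''|\le2F'$, we get $\Gamma_b''\le4g^2\Gamma_b'$. Together with Eq. (D4), this gives, for $0\le u\le D$,

$$
g^2a(b)^2\,u\le\Gamma_b(u)\le a(b)^2\,\frac{e^{4g^2u}-1}{4}\le\rho\,g^2a(b)^2\,u .
$$

Substitution into Eq. (4) proves (b).

At $t=0+$, Eq. (D5) reads $\sigma^4/4=D^2-2\int_0^D\Gamma$. Since $\gamma u\le\Gamma(u)\le\rho\gamma u$, this gives the two bounds on $1-(\sigma^2/2D)^2$, and hence the first part of Eq. (6). Finally,

$$
\kappa\ge\frac1{4q}\Big(\frac{\sigma^2}{2D}\Big)^2\frac D2=\frac{\sigma^4}{32\,qD}\ge\frac{\sigma^4}{16(\sigma^2+2)} .\qquad∎
$$

### E. Derivations of Propositions 2 and 3

*Proposition 2.* By Jensen's inequality, the relative entropy of the genotype is at most $H$. Marton's transportation inequality [23] then provides a coupling with a uniform $J_0$ in which the mean of $\operatorname{dist}(J,J_0)$ is at most $\sqrt{H/(2N^2)}$. This proves (i).

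By the Cauchy–Schwarz inequality, an event $\mathcal E$ has probability at most $e^{H/2}\,\mathsf U(\mathcal E)^{1/2}$. With Eq. (A2), this proves (ii).

For (iii), let $\pi_\tau$ be the density of a random member of generation $\tau$. The parent of a random offspring has a density $\pi'\le\lambda\pi_\tau$. Put $\varrho=1-2p$ and $\vartheta=2\varrho^2/(1+\varrho^2)$. Bonami's hypercontractive inequality for independent sign flips [23], followed by Hölder's inequality and $\|\pi'\|_{L^1}=1$, gives

$$
\|\pi_{\tau+1}\|_{L^2}\le\|\pi'\|_{L^{1+\varrho^2}}\le\|\pi'\|_{L^2}^{\vartheta}.
$$

Thus $H_{\tau+1}\le\vartheta(H_\tau+2\ln\lambda)$, with $H_0=0$. The claim follows from $\vartheta\le1$ and $\vartheta/(1-\vartheta)\le1/(2p)$.

For (iv), the density conditional on the past has squared $L^2$ norm $\prod_{k,l}(1+\tanh^2\beta h_{kl})\le e^{(\beta h_{\max}N)^2}$. By convexity, averaging over the past preserves this bound. ∎

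*Proposition 3.* If $K<1$, two solutions driven by the same noise approach each other at rate $1-K$. Hence $\|m(t+u)-m(t)\|_N\le Ce^{-(1-K)t}$ for all $u\ge0$, and development settles.

Now let $K$ be arbitrary and $\sigma\ge7$. Eq. (A1) gives $\Delta(t,t)\ge\sigma^2/4$ for $t\ge1$. Since $\int F'=2$ and $|F''|\le2F'$, the quantities $f_i$ and $\Gamma_i$ are then $C_g/\sigma$-Lipschitz in the values of $b_i$ and $\Delta$. Put

$$
\Omega(L)=\sup_{T>L}\ \limsup_N\sup_{\substack{t,s\in[L,T]\\0\le u\le T}}\Big(\|m(t+u)-m(t)\|_N+|\Delta(t+u,s+u)-\Delta(t,s)|\Big).
$$

This function is bounded and nonincreasing. Subtracting Eqs. (2a) and (2b) from their time shifts gives, for $L\ge1$,

$$
\Omega(2L)\le C_\sigma e^{-L}+\frac{C_{g,K}}{\sigma}\,\Omega(L).
$$

If $\sigma>C_{g,K}$, then $\Omega(L)\to0$. Take $m^*=m(t_N)$ and $b^*=b(t_N)$, with $t_N\to\infty$ sufficiently slowly. ∎

### F. Derivation of Theorem 5

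Let $S$ be a set of $\lfloor\delta_0N\rfloor$ genes. For $i\in S$ and $j\notin S$, replace $J_{ji}$ by $J_{ij}$. This changes at most $\delta_0N^2$ entries. If the ancestor lies in $\mathcal O$, each of the four blocks of the new matrix has norm at most $7g$. Thus $\|J\|\le28g\le1/2$ for small $g$.

Put $\alpha=F'(1/2)$. Choose $\theta_i\in[1/2,1]$ so that $\alpha_i=F'(\theta_i)$ equals $0.9\,\alpha$ on $S$ and $\alpha$ elsewhere.

We expand in $g$, with constants depending only on $\sigma$. Errors in single-gene quantities are averaged over $i$. We omit terms that vanish when $N\to\infty$ and then $t\to\infty$.

Write $y=\sigma\xi+w$. Both $\|h-\theta\|_N$ and $\|w\|_N$ are $O(g)$. Each $(J\xi)_i$ has the law of $g\xi_i$. Taylor expansion of $F(b+\sigma J\xi+Jw)$ therefore gives, in the norm $\|\cdot\|_N$,

$$
\Pi F(h_i)=\sigma\alpha_i(J\xi)_i+O(g^2).
$$

Hence $\mathbb Ew_i^2=\sigma^2g^2\alpha_i^2/4+O(g^3)$. Gaussian integration by parts gives

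$$
2\sigma\,\mathbb E[w_i\xi_i]=2\sigma^2\int_0^te^{-(t-u)}\big[\mathbb EU_{ii}(t,u)-e^{-(t-u)}\big]\,du .
$$

Expand $U$ in powers of $J$. The first-order diagonal term is $O(N^{-1/2})$. In the second-order term, replacing $A$ by $\operatorname{diag}(\alpha_i)$ costs $O(g^3)$. The remaining terms contribute $O(g^3)$, since $\|J\|\le28g\le1/2$. Using $\int_0^\infty u^2e^{-2u}du=1/4$, we find

$$
V_{ip}(i,t)-\frac{\sigma^2}2=\frac{\sigma^2}4\,\alpha_i\Big(g^2\alpha_i+\sum_jJ_{ij}J_{ji}\alpha_j\Big)+O(g^3).
$$

The derivation of Eq. (C6) used only a norm bound on $J_0$, so it applies with $J_0=J$. We have

$$
\|R(t,u)-e^{-(t-u)}\operatorname{diag}(\alpha_i)\|_N\le Cg\,e^{-(t-u)/2},
$$

and $m=F(\theta)+O(g)$ at long times. Therefore

$$
V_g(i,t)=4g^2\alpha_i^2\,\langle F(\theta_j)^2\rangle+O(g^3).
$$

Between $S$ and its complement, $J_{ij}J_{ji}=g^2/N$. Within each group the sums $\sum_jJ_{ij}J_{ji}$ tend to zero uniformly in $i$, with probability tending to one, by Hoeffding's inequality. The leading terms are thus as follows.

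| | $V_g$, in units of $4g^2\alpha^2\langle F(\theta_j)^2\rangle$ | $V_{ip}-\sigma^2/2$, in units of $\sigma^2g^2\alpha^2/4$ |
|---|---|---|
| $i\in S$ | $0.81$ | $0.9\,(1.9-\delta_0)\ge1.485$ |
| $i\notin S$ | $1$ | $1+0.9\,\delta_0\le1.225$ |

By Markov's inequality, the errors exceed $0.05$ of these units for only an $O(g)$ fraction of the genes. Choose $g$ small compared with $\delta_0$. Removing these genes from $S$ and from its complement gives $S_1$ and $S_2$. ∎
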